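# CONJUGATES OF CONVEX INTEGRALS ON ARBITRARY FUNCTION SPACES

Claude

*Autonomous unpublished manuscript*

**Rockafellar's formula for the conjugate of a convex integral functional requires a decomposable function space and a normal integrand. We prove an exact formula that requires neither. It holds for every proper convex integral functional on every vector space of measurable $R^n$-valued functions over a $\sigma$-finite measure space. The conjugate is an infimal convolution, attained when finite, of an integral functional with the support function of the effective domain. We deduce a linear condition on the space which is necessary and sufficient for the classical formula to hold for all finite normal convex integrands. On a reflexive Banach space continuously embedded in a weighted $L^1$ space, it is enough to test the weighted quadratic integrands.**

Let $T$ carry a nonzero $\sigma$-finite measure $dt$. We take it to be complete, since completion alters none of the integrals below. Let $L$ be a real vector space of measurable functions from $T$ to $R^n$, functions that agree almost everywhere being identified. A *convex integrand* is a function $f:T\times R^n\to(-\infty,+\infty]$ such that each $f_t=f(t,\cdot)$ is convex. We say that
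$$I_f(u)=\int_T f(t,u(t))\,dt$$
is *proper on $L$* if $f(t,u(t))$ is measurable with summable negative part for every $u\in L$, and the convex set
$$D=\{u\in L\mid I_f(u)<+\infty\}$$
is not empty. For a linear functional $\ell$ defined at least on the span of $D$, put
$$(I_f)^*(\ell)=\sup_{u\in D}\{\ell(u)-I_f(u)\},\qquad \sigma_D(\ell)=\sup_{u\in D}\ell(u).$$
Let $D'$ be the space of measurable $h:T\to R^n$ such that $\langle u(t),h(t)\rangle$ is summable for all $u\in D$, and define $L'$ likewise. Such an $h$ acts as the linear functional $\langle u,h\rangle=\int_T\langle u(t),h(t)\rangle\,dt$.

Let $f^*(t,\cdot)$ be the conjugate of $f_t$. When $f$ is normal (see §2), Fenchel's inequality gives $(I_f)^*\le I_{f^*}$ on $L'$. The main theorem of Rockafellar [13, Theorem 2] concerns decomposable spaces $L$ and $L^*\subset L'$ on which $I_f$ and $I_{f^*}$ are proper. For normal $f$ it asserts that
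$$(I_f)^*(u^*)=I_{f^*}(u^*) \tag{1}$$
for $u^*\in L^*$, and that the same is true with the roles of $f$ and $f^*$ exchanged. Decomposability allows one to change a function in any bounded way on a set of finite measure. Without it, (1) can fail.

Most extensions of this theorem keep some way of piecing functions together. Valadier [19] admits Souslin range spaces. Bùi and Combettes [2] work with "compliant" spaces, and Ruf [16] with "almost decomposable" spaces and nonseparable ranges. For continuous functions, partitions of unity do the piecing [15], [1], [12]. Giner [9] characterizes the families of functions whose essential infimum commutes with the integral. On the dual of $L^\infty_n$, Rockafellar [15] showed that $(I_f)^*$ is the sum of $I_{f^*}$ at the absolutely continuous part and $\sigma_D$ at the singular part. Pennanen and Perkkiö [11] carry this over to a class of Fréchet spaces whose duals split in the same way.

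Our purpose is to compute $(I_f)^*$ with no assumption on $L$. The set $D$ has a pointwise affine hull $A(t)\subset R^n$, unique up to null sets (Lemma 1). Put
$$g(t,y)=\sup\{\langle x,y\rangle-f(t,x)\mid x\in A(t)\}. \tag{2}$$
Suppose that $I_f$ is proper on $L$, and translate so that $0\in D$. The principal result (Theorem 2) is that
$$(I_f)^*(\ell)=\inf_h\,\{I_g(h)+\sigma_D(\ell-h)\} \tag{3}$$
for *every* linear functional $\ell$ on $L$. Here $h$ ranges over the elements of $D'$ for which $g(t,h(t))$ is measurable, and the infimum is attained whenever it is finite. The space carries no topology, and $f$ need not be normal or even lower semicontinuous. If $f$ is normal and $A(t)$ meets the relative interior of $\operatorname{dom}f_t$ for almost every $t$, then $g$ may be replaced by $f^*$.

In §4 we use this to decide when the classical formula (1) is true. Theorem 3 reduces its validity on $D'$, for a normal $f$ with $I_{f^*}$ finite somewhere on $D'$, to a property of the effective domains. Rockafellar's theorem follows. Theorem 4 shows that (1) holds for all finite normal convex integrands with $I_f$ proper if and only if certain subspaces of $L$ of Orlicz type are dense in weighted $L^1$ spaces. Theorem 5 concerns spaces generated by a ball that is closed in measure and bounded in a weighted $L^1$ space. On such a space, if (1) holds for the integrands $w(t)|x-v(t)|^2$, then it holds for every normal convex $f$ for which $I_f$ is proper and some $u\in D$ takes its values in the interior of $\operatorname{dom}f_t$. We give a Hilbert space which satisfies these criteria although (1) fails on it for another normal integrand. The criteria therefore reach spaces that no decomposability condition ensuring (1) for all normal integrands can cover.

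The closest antecedent of (3) that we know is the work of Correa, Hantoute and Pérez-Aros [5] on subdifferentials of $x\mapsto\int f(t,x)\,dt$. The idea of avoiding qualification conditions by restricting $f_t$ to an affine hull and adding a term for the domain appears there. For finite-dimensional $L$ and normal $f$, our formula is essentially a restatement of theirs. In infinite dimensions their multiplier depends on the choice of a finite-dimensional subspace, a dependence removed in [6] under continuity hypotheses. In (3) a single function $h$ serves for all of $D$.

The case $D=L$ is akin to the disintegration theorems of Strassen [17] and Levin [10]. For strictly convex scalar integrands of entropy type, inequalities like that of Theorem 1 are known as Pythagorean inequalities [18], [7], [8]. Our compactness tool is the theorem of Bukhvalov and Lozanovskii [3], whose use in minimax arguments is well established [4].

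**2. Affine hulls and measurable minorants.** A *weight* is a measurable function $w:T\to(0,\infty)$, and $L^r_n(w)$ is the space $L^r$ of $R^n$-valued functions for the measure $w\,dt$. We fix a weight $p$ with integral $1$. Probabilities refer to $p\,dt$. A set of functions is *closed in measure* if it contains the almost everywhere limits of its sequences. Relative interiors are denoted by ri.

As in [13], a convex integrand is *normal* if each $f_t$ is proper and lower semicontinuous and there is a countable set $U$ of measurable functions with two properties: $f(t,q(t))$ is measurable for $q\in U$, and $U_t=\{q(t)\mid q\in U\}$ meets $\operatorname{dom}f_t$ in a dense subset. We use the following facts from [13, §2].

(N1) If $f$ is normal, so is $f^*$, and $f(t,u(t))$ is measurable for every measurable $u$.

(N2) If $f$ is normal, each $x\in\operatorname{dom}f_t$ is the limit of points $x_i\in U_t$ with $f_t(x_i)\to f_t(x)$.

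(N3) A finite convex integrand which is measurable in $t$ is normal, and the minimizer of $f(t,x)+\frac12|x|^2$ is then measurable in $t$.

LEMMA 1. *Let $D$ be a nonempty set of measurable functions from $T$ to $R^n$. There is a sequence $(u_k)$ in $D$ such that, if $A(t)$ is the affine hull of $\{u_k(t)\}$, every $u\in D$ satisfies $u(t)\in A(t)$ almost everywhere. Up to null sets, $A(t)$ is the same for all such sequences. The orthogonal projection $P(t,x)$ of $x$ on $A(t)$ is measurable in $t$.*

*Proof.* For any sequence in $D$, the dimension $d(t)$ of the affine hull of its values is measurable, being determined by countably many Gram determinants. The supremum of $\int d(t)p(t)\,dt$ over all sequences is at most $n$. It is attained, because countably many sequences can be merged into one. Adjoining $u\in D$ to a maximizing sequence cannot raise $d$ on a set of positive measure, so $u(t)\in A(t)$ almost everywhere.

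Two sequences with this property lie almost everywhere in each other's hulls, which gives uniqueness. The Gram–Schmidt process applied to $u_k(t)-u_1(t)$ shows that $P$ is measurable. ∎

We call $A(t)$ the *pointwise affine hull* of $D$, and a sequence as in Lemma 1 a *spanning sequence*.

LEMMA 2. *Let $b_i:T\to R^m$ and $\beta_i:T\to(-\infty,+\infty]$ be measurable, $i=1,2,\dots$. If the system $\langle b_i(t),y\rangle\le\beta_i(t)$ has a solution $y$ for almost every $t$, a solution can be chosen measurably.*

*Proof.* Let $y(t)$ be the solution of least norm, and let $y_j(t)$ minimize
$$\tfrac12|y|^2+j\sum_{i\le j}\big(\langle b_i(t),y\rangle-\beta_i(t)\big)^+ .$$
By (N3), $y_j$ is measurable. The minimum is at most $\frac12|y(t)|^2$. Hence $y_j(t)$ is bounded, and each of its cluster points is a solution of norm at most $|y(t)|$. Thus $y_j(t)\to y(t)$. ∎

The next lemma is the theorem of Bukhvalov and Lozanovskii [3]. For convenience we include a standard proof by strict convexity.

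LEMMA 3. *Let $S$ be a $\sigma$-finite measure space. Let $\mathcal K$ be a family of convex sets, closed in measure and contained in one ball of $L^1_m(S)$. If every finite subfamily has a common point, so does $\mathcal K$.*

*Proof.* After a change of density, we may assume that $S$ has measure $1$. We may also assume that $\mathcal K$ is closed under finite intersections. Put
$$\theta(y)=(1+|y|^2)^{1/2},\qquad c(K)=\inf_{z\in K}\int_S\theta(z),\qquad c=\sup_{K\in\mathcal K}c(K)<\infty .$$
Choose $K_1\supset K_2\supset\cdots$ in $\mathcal K$ with $c(K_j)\to c$. Call a sequence $(z_j)$ *good* if $z_j\in K_j$ and $\int\theta(z_j)\le c+1/j$. For two good sequences,
$$\int_S\Big[\tfrac12\theta(y_j)+\tfrac12\theta(z_j)-\theta\big(\tfrac12(y_j+z_j)\big)\Big]\le c+1/j-c(K_j)\to0 .$$
The bracket is nonnegative. It has a positive lower bound where $|y_j|,|z_j|\le R$ and $|y_j-z_j|\ge\varepsilon$. The set where $|y_j|$ or $|z_j|$ exceeds $R$ has measure $O(1/R)$, uniformly in $j$. Hence $y_j-z_j\to0$ in measure.

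Fix a good sequence $(z_j)$. Since $(z_{i(j)})$ is good whenever $i(j)\ge j$, the sequence $(z_j)$ is Cauchy in measure and has a limit $z$. Each $K\in\mathcal K$ contains a good sequence, because $c(K\cap K_j)\le c$. That sequence also tends to $z$, so $z\in K$. ∎

Until the end of the proof of Theorem 1 we make the following assumption.

(H) *$D$ is a nonempty convex set of measurable functions, with pointwise affine hull $A(t)$; $f$ is a convex integrand such that $f(t,u(t))$ is summable for every $u\in D$; and $\varphi$ is a finite concave function on $D$ with $\varphi\le I_f$.*

An *affine integrand* is a function $a(t,x)=\langle x,h(t)\rangle-\gamma(t)$, with $h$ and $\gamma$ measurable and finite. We call it a *minorant* if $a_t\le f_t$ on $A(t)$ for almost every $t$. In that case $I_a(u)$ is well defined in $[-\infty,I_f(u)]$ for every $u\in D$.

A *mixture* is a spanning sequence $(v_k)$ together with numbers $\mu_k>0$ of sum $1$, such that
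$$\sum_k\mu_k|v_k(t)|<\infty\ \text{ a.e.},\qquad \sum_k\mu_k\Big(|\varphi(v_k)|+\int_T|f(t,v_k(t))|\,dt\Big)<\infty .$$
Mixtures exist. Given a spanning sequence, choose $c_k\ge1$ exceeding the expression in parentheses and such that $|v_k|>c_k$ has probability at most $2^{-k}$. Take $\mu_k$ proportional to $2^{-k}/c_k$ and apply the Borel–Cantelli lemma.

The sum of a mixture need not belong to $D$, but it can serve as an interior point.

LEMMA 4. *For every mixture there is a minorant $a$ such that*
$$\sum_k\mu_kI_a(v_k)\ge\sum_k\mu_k\varphi(v_k).$$

*Proof.* Let $v=\sum\mu_kv_k$, and let $C(t)$ be the convex hull of $\{v_k(t)\}$. For almost every $t$, the set $C(t)$ lies in $\operatorname{dom}f_t$ and has affine hull $A(t)$, and $v(t)\in A(t)$.

For such $t$ we have $v(t)\in\operatorname{ri}C(t)$. Otherwise some affine function, nonconstant on $A(t)$, would be nonnegative on $C(t)$ and nonpositive at $v(t)$. It would be positive at some $v_k(t)$, and hence at $v(t)$, a contradiction. Consequently the restriction of $f_t$ to $A(t)$ is continuous at $v(t)$ and has a subgradient there.

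The functions $s_j=\sum_{k\le j}\mu_kv_k\big/\sum_{k\le j}\mu_k$ belong to $D$ and tend to $v$ almost everywhere. So $f(t,v(t))=\lim f(t,s_j(t))$ is measurable. All the $f(t,s_j(t))$ are bounded above by the summable function $\mu_1^{-1}\sum\mu_k|f(t,v_k(t))|$. Fatou's lemma and the concavity of $\varphi$ give
$$\int_Tf(t,v(t))\,dt\ge\limsup_j I_f(s_j)\ge\limsup_j\varphi(s_j)\ge\sum_k\mu_k\varphi(v_k). \tag{4}$$

Let $q$ run through the finite convex combinations of the $v_k$ with rational coefficients. By Lemma 2, the system
$$\langle q(t)-v(t),y\rangle\le f(t,q(t))-f(t,v(t))$$
has a measurable solution $h(t)$. Put $a(t,x)=f(t,v(t))+\langle x-v(t),h(t)\rangle$. Then $a_t\le f_t$ on a dense subset of $C(t)$, and by continuity on $\operatorname{ri}C(t)$. Thus the convex function $f_t-a_t$ on $A(t)$ has a local minimum $0$ at $v(t)$. This minimum is global, so $a$ is a minorant.

Since $\sum\mu_k\,a(t,v_k(t))^+$ is summable, we may interchange sum and integral:
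$$\sum_k\mu_kI_a(v_k)=\int_Ta(t,v(t))\,dt=\int_Tf(t,v(t))\,dt .$$
Now apply (4). ∎

**3. The conjugate on an arbitrary space.** We first show that the integral of an affine integrand can always be placed between $\varphi$ and $I_f$.

THEOREM 1. *Under* (H) *there is a minorant $a$ such that*
$$\varphi(u)\le I_a(u)\le I_f(u)\qquad\text{for every }u\in D .$$
*If $f$ is normal and $A(t)$ meets $\operatorname{ri}\operatorname{dom}f_t$ for almost every $t$, then $a$ can be chosen so that $a_t\le f_t$ on all of $R^n$ for almost every $t$.*

*Proof.* Fix a mixture $(u_k,\lambda_k)$, and for a minorant $a$ put
$$\Lambda_0(a)=\sum_k\lambda_k\big(I_a(u_k)-\varphi(u_k)\big)\in[-\infty,+\infty).$$

We begin with finitely many functions $v_1,\dots,v_r\in D$ and a number $\delta>0$. Put $\Lambda_i(a)=I_a(v_i)-\varphi(v_i)$ for $1\le i\le r$. We claim that some minorant satisfies
$$\Lambda_i(a)>-\delta,\qquad i=0,1,\dots,r. \tag{5}$$
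Let $Z\subset R^{r+1}$ be the convex set of those vectors $(\Lambda_0(a),\dots,\Lambda_r(a))$ whose entries are all finite. These entries are bounded above by a constant $M$, because $I_a\le I_f$ on $D$.

Let $\theta=(\theta_0,\dots,\theta_r)$ be a probability vector with positive entries. The sequence $v_1,\dots,v_r,u_1,u_2,\dots$ with the coefficients $\theta_1,\dots,\theta_r,\theta_0\lambda_1,\theta_0\lambda_2,\dots$ is a mixture. Lemma 4 therefore provides $z\in Z$ with $\langle\theta,z\rangle\ge0$. In particular $Z$ is not empty.

If (5) had no solution, we could separate $Z$ from $(-\delta,\infty)^{r+1}$. This would give a probability vector $\bar\theta$ with $\langle\bar\theta,z\rangle\le-\delta$ on $Z$. For small $\eta>0$, the positive vector $\theta_i=(1-\eta)\bar\theta_i+\eta/(r+1)$ would then satisfy
$$\langle\theta,z\rangle\le-(1-\eta)\delta+\eta M<0\qquad\text{for all } z\in Z.$$
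This contradiction proves the claim.

To pass to all of $D$, give $S=T\times\{1,2,\dots\}$ the product of $dt$ and the masses $\lambda_k$. Associate with each minorant the function $z_a(t,k)=a(t,u_k(t))$ on $S$. It determines $a_t$ on $A(t)$ for almost every $t$, and hence determines $I_a$ on $D$. For $u\in D$ and $\delta>0$, let
$$K(u,\delta)=\{z_a\mid a\text{ is a minorant},\ \Lambda_0(a)\ge-1,\ I_a(u)\ge\varphi(u)-\delta\}.$$
These sets are convex, and by (5) any finitely many of them have a common point. They lie in one ball of $L^1(S)$, because $|z_a|=2z_a^+-z_a$ gives
$$\int_S|z_a|\le2\sum_k\lambda_k\int_T|f(t,u_k(t))|\,dt+1-\sum_k\lambda_k\varphi(u_k).$$

They are also closed in measure. Suppose that $z_{a_j}\in K(u,\delta)$ and $z_{a_j}\to z$ almost everywhere. For almost every $t$, the affine functions $a_j(t,\cdot)$ converge at every $u_k(t)$, and therefore throughout $A(t)$. Hence $a(t,x)=\lim_j a_j(t,P(t,x))$ is a minorant with $z_a=z$. Apply Fatou's lemma on $S$ and on $T$, with the summable upper bounds $f(t,u_k(t))$ and $f(t,u(t))$. It shows that $a$ satisfies both inequalities defining $K(u,\delta)$.

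By Lemma 3, all the sets $K(u,\delta)$ have a common element $z_a$. This $a$ satisfies $I_a\ge\varphi$ on $D$.

For the last assertion, fix $t$ such that $a_t\le f_t$ on $A(t)$ and $A(t)$ meets $\operatorname{ri}\operatorname{dom}f_t$. Fenchel's duality theorem [14, Theorem 31.1] gives an affine function $b$ with $b\le f_t$ on $R^n$ and $b\ge a_t$ on $A(t)$. Since $b-a_t$ is affine and nonnegative on $A(t)$, it is constant there. Lowering $b$, we may assume that $b=a_t$ on $A(t)$. Thus the countable system
$$\langle u_k(t),y\rangle-\gamma=a(t,u_k(t))\quad(k\ge1),\qquad \langle q(t),y\rangle-\gamma\le f(t,q(t))\quad(q\in U)$$
has a solution $(y,\gamma)$ for almost every $t$. Lemma 2 provides a measurable solution. The resulting affine integrand agrees with $a_t$ on $A(t)$, and by (N2) it lies below $f_t$ everywhere. ∎

THEOREM 2. *Let $L$ be any vector space of measurable functions from $T$ to $R^n$, and let $f$ be any convex integrand such that $I_f$ is proper on $L$. Let $A(t)$ be the pointwise affine hull of $D=\operatorname{dom}I_f$, and define $g$ by* (2). *Then, for every linear functional $\ell$ on $L$,*
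$$(I_f)^*(\ell)=\inf_h\ \sup_{u\in D}\Big\{\ell(u)+\int_T\big[g(t,h(t))-\langle u(t),h(t)\rangle\big]\,dt\Big\}, \tag{6}$$
*where $h$ ranges over the measurable functions for which $g(t,h(t))$ is measurable. The infimum is attained whenever it is finite. If $0\in D$, then $h$ may be restricted to $D'$, and* (6) *becomes* (3).

*If $f$ is normal and $A(t)$ meets $\operatorname{ri}\operatorname{dom}f_t$ for almost every $t$, the same statements hold with $f^*$ in place of $g$. This applies in particular to every finite normal $f$.*

*Proof.* For $u\in D$, the integrand in (6) is at least $-f(t,u(t))$ almost everywhere. So the integral is well defined, and for each $h$ the supremum is at least $(I_f)^*(\ell)$. This settles the case $(I_f)^*(\ell)=+\infty$.

Suppose that $c=(I_f)^*(\ell)$ is finite. Theorem 1, with $\varphi=\ell-c$, gives a minorant $a(t,x)=\langle x,h(t)\rangle-\gamma(t)$ such that
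$$\ell(u)-I_a(u)\le c\qquad\text{for all }u\in D. \tag{7}$$
Choose $u_j\in D$ with $\ell(u_j)-I_f(u_j)\to c$. Then
$$0\le I_f(u_j)-I_a(u_j)\le I_f(u_j)-\ell(u_j)+c\to0 .$$
Along a subsequence, the nonnegative functions $f(t,u_j(t))-a(t,u_j(t))$ tend to $0$ almost everywhere. Hence the infimum of $f_t-a_t$ over $A(t)$ is $0$. In other words, $g(t,h(t))=\gamma(t)$ almost everywhere. So $h$ is admissible in (6), and by (7) it attains the value $c$.

If $0\in D$, then $\gamma=-a(\cdot,0)$ is summable. Since $a(t,u(t))$ is summable for $u\in D$, we get $h\in D'$. For any admissible $h\in D'$, the supremum in (6) equals $I_g(h)+\sigma_D(\ell-h)$.

The statements about $f^*$ follow by the same argument from the last part of Theorem 1. ∎

COROLLARY. *Suppose that $I_f$ is proper and finite on all of $L$. If $(I_f)^*(\ell)<+\infty$, then $\ell=\langle\cdot,h\rangle$ for some $h\in L'$ with $I_g(h)=(I_f)^*(\ell)$. If $f$ is finite and normal, $h$ can be chosen with $I_{f^*}(h)=(I_f)^*(\ell)$.*

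*Proof.* Here $D=L$, so $\sigma_D(\ell-h)$ is $0$ if $\ell=\langle\cdot,h\rangle$, and $+\infty$ otherwise. ∎

This contains the conjugacy statements of [13, Theorem 4] and of its Corollary 2, in which $T$ has finite measure, $L\subset L^\infty_n(T)$, and $f$ is bounded in $t$.

REMARK. In general $g$ cannot be replaced by $f^*$, as a familiar example of a duality gap shows. Let $T$ be one point of mass $1$ and $L=\{0\}\times R$. Let $f(x)=\exp(-\sqrt{x_1x_2})$ on the nonnegative quadrant and $f=+\infty$ elsewhere. Then $(I_f)^*(0)=-1$. But $\sigma_D(-h)$ is finite only if $h_2\ge0$. In that case it is $0$, and $f^*(h)\ge0$, as one sees by letting $x_1\to0$ and $x_1x_2\to\infty$.

**4. When the conjugate is the integral of the conjugate.** Given $\bar u\in D$, we may replace $f(t,x)$ by $f(t,\bar u(t)+x)$. This preserves normality, and for $u^*\in L'$ it subtracts $\langle\bar u,u^*\rangle$ from both sides of (1). In studying (1) on $L'$ we may therefore assume that $0\in D$.

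Let $s(t,\cdot)$ be the support function of $\operatorname{dom}f_t$. If $f$ is normal and $k$ is measurable, then $s(t,k(t))$ is measurable, since the supremum defining it can be taken over $U_t\cap\operatorname{dom}f_t$.

THEOREM 3. *Let $f$ be a normal convex integrand with $I_f$ proper on $L$ and $0\in D$. If*
$$\sigma_D(k)=\int_Ts(t,k(t))\,dt\qquad\text{for all }k\in D', \tag{8}$$
*then* (1) *holds for all $u^*\in D'$. The converse is true provided that $f^*(t,h_0(t))$ is summable for some $h_0\in D'$.*

*Proof.* Since $0\in D$, we have $s\ge0$, and $A(t)$ is a linear subspace, for almost every $t$.

Assume (8). For a basis $e_1,\dots,e_n$ of $R^n$, the vectors $k_i(t)=e_i-P(t,e_i)$ span $A(t)^\perp$, and $\sigma_D(\pm k_i)=0$. So $s(t,\pm k_i(t))=0$ almost everywhere. This means that $\operatorname{dom}f_t\subset A(t)$, and hence $g=f^*$.

Let $u^*\in D'$ with $(I_f)^*(u^*)<+\infty$. Theorem 2, applied on the span of $D$, gives $h\in D'$ such that
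$$(I_f)^*(u^*)=\int_T\big[f^*(t,h(t))+s(t,u^*(t)-h(t))\big]\,dt\ge I_{f^*}(u^*).$$
The opposite inequality always holds, so (1) follows.

Conversely, assume (1) on $D'$. The inequality $\le$ in (8) is clear. If $\sigma_D(k)<+\infty$, then for $\lambda\ge1$
$$I_{f^*}(h_0+\lambda k)=(I_f)^*(h_0+\lambda k)\le I_{f^*}(h_0)+\lambda\sigma_D(k).$$
The quotients $[f^*(t,h_0+\lambda k)-f^*(t,h_0)]/\lambda$ are therefore summable, with integrals at most $\sigma_D(k)$. As $\lambda\to\infty$ they increase to $s(t,k(t))$ [14, Theorems 8.5 and 13.3]. Monotone convergence gives (8). ∎

REMARK. Here is how [13, Theorem 2] is recovered. Suppose that $L$ contains the bounded measurable functions vanishing outside sets of finite measure. Put $q_0=0$, and let $q_1,q_2,\dots$ enumerate $U$. Given $k\in D'$, let $v_j(t)$ be the first maximizer of $\langle\cdot,k(t)\rangle$ among those of $q_0(t),\dots,q_j(t)$ that lie in $\operatorname{dom}f_t$. If $E$ has finite measure and $v_j$ and $f(t,v_j(t))$ are bounded on $E$, then $\chi_Ev_j\in D$. Hence $\int_E\langle v_j(t),k(t)\rangle\,dt\le\sigma_D(k)$. Letting $E$ increase to $T$, and then $j\to\infty$, we obtain (8). The same argument applies to $f^*$ on $L^*$.

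We now fix the space and let the integrand vary. By a *Young function* we mean a finite convex function $N$ on $[0,\infty)$ with $N(0)=0$ and $N(r)\ge r$. For a weight $w$, put
$$L(w,N)=\Big\{u\in L\ \Big|\ \int_Tw(t)N(b|u(t)|)\,dt<\infty\ \text{ for all }b>0\Big\}.$$
This is a linear subspace of $L^1_n(w)$.

THEOREM 4. *For any vector space $L$ of measurable functions from $T$ to $R^n$, the following are equivalent.*

(a) *Formula* (1) *holds on $L'$ for every finite normal convex integrand $f$ with $I_f$ proper on $L$.*

(b) *$L(w,N)$ is dense in $L^1_n(w)$ for every weight $w$ and every Young function $N$.*

*Proof.* Assume (b). Let $f$ be as in (a), with $0\in D$, and let $u^*\in L'$ have $(I_f)^*(u^*)<+\infty$. Theorem 2 gives $h\in D'$ with
$$(I_f)^*(u^*)=I_{f^*}(h)+\sigma_D(u^*-h).$$
It suffices to show that $h=u^*$.

The functions $M_j(t)=\max_{|x|\le j}[f(t,x)-f(t,0)]$ are finite and measurable. Choose $b_j\ge1$ such that $M_j>b_j$ has probability at most $2^{-j}$, and put
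$$w=1+|u^*-h|+\sup_jM_j/b_j,\qquad N(r)=b_1r+\sum_{j\ge2}b_j(r-j+2)^+ .$$
By the Borel–Cantelli lemma, $w$ is finite almost everywhere. We have
$$f(t,x)-f(t,0)\le w(t)N(|x|).$$
Indeed, for $|x|\le1$ the left side is at most $|x|M_1(t)$ by convexity. For $j-1<|x|\le j$ with $j\ge2$, it is at most $M_j(t)$, while $N(|x|)\ge b_j$.

It follows that $L(w,N)\subset D$. The functional $u^*-h$ is bounded above on this subspace, so it vanishes there. It is continuous on $L^1_n(w)$, since $|u^*-h|\le w$. By (b), $h=u^*$.

Now suppose that (b) fails for some $w$ and $N$. Then there is a nonzero measurable $k$, with $|k|\le w$, that annihilates $L(w,N)$. Put $N_1(r)=N(r+r^2)$. For each $b>0$,
$$N(br)\le\max\{1,N(b^2)/b\}\,N_1(r), \tag{9}$$
as one checks separately for $r\ge b$ and $r\le b$. Choose $c>0$ and a set $E$ of positive measure such that $\int_Ew\,dt<\infty$ and $c|k|>N_1(1)w$ on $E$. Let $w_1=w$ on $E$ and $w_1=(1+2c)w$ elsewhere, and define
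$$f(t,x)=w_1(t)N_1(|x|)-c\langle x,k(t)\rangle .$$
Since $N_1(r)\ge r+r^2$, we have
$$f(t,x)\ge\tfrac12w(t)N_1(|x|)-\tfrac12c^2w(t)\chi_E(t).$$
So $I_f$ is proper on $L$, and by (9) its domain lies in $L(w,N)$. On that domain the term involving $k$ integrates to $0$. Therefore $(I_f)^*(0)=0$. On the other hand, $f^*(t,0)\ge0$ everywhere, and the choice $x=k(t)/|k(t)|$ shows that $f^*(t,0)>0$ on $E$. Thus (a) fails. ∎

For a large class of spaces the single exponent $2$ suffices, and the conclusion extends to integrands with infinite values.

THEOREM 5. *Suppose that $L=\bigcup_{j\ge1}jB$, where $B$ is convex, symmetric, closed in measure, and bounded in $L^1_n(\rho)$ for some weight $\rho$. Then* (a) *and* (b) *are equivalent to each of the following.*

(c) *$L\cap L^2_n(w)$ is dense in $L^2_n(w)$ for every weight $w$.*

(d) *Formula* (1) *holds on $L'$ for every normal convex integrand $f$ such that $I_f$ is proper on $L$ and some $\bar u\in D$ satisfies $\bar u(t)\in\operatorname{int}\operatorname{dom}f_t$ almost everywhere.*

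Condition (c) is just (1) at $u^*=0$ for the integrands $w(t)|x-v(t)|^2$ with $v\in L^2_n(w)$.

The hypothesis holds for the unit ball $B$ of any reflexive Banach space continuously embedded in some $L^1_n(\rho)$. Indeed, suppose that a sequence in $B$ converges almost everywhere. By reflexivity and Mazur's lemma, suitable convex combinations of its tails converge in norm to an element of $B$, and the two limits agree.

*Proof.* Clearly (d) implies (a), and (a) implies (c). Assume (c), and let $f$ be as in (d). Translating, and subtracting $\langle x,u^*(t)\rangle$ from $f$, we may take $\bar u=0$ and $u^*=0$. We must show that
$$\inf_LI_f\le\int_T\inf_xf(t,x)\,dt .$$
The right side is the infimum of $\int\alpha\,dt$ over the summable $\alpha$ with $\alpha(t)>\inf_xf(t,x)$. Fix such an $\alpha$ and put $F=(f-\alpha)^+$. This is a nonnegative normal convex integrand with $\inf_xF(t,x)=0$ and $I_F(0)<\infty$. As $I_f\le I_F+\int\alpha\,dt$, it is enough to prove that $m=\inf_LI_F$ is zero. Suppose that $m>0$.

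Define
$$F_i(t,x)=\inf_y\{F(t,y)+i\rho(t)|x-y|\},\qquad i=1,2,\dots .$$
These are finite convex integrands, measurable in $t$ by (N2), and hence normal. They increase pointwise to $F$, and $0\le F_i(t,x)\le F(t,0)+i\rho(t)|x|$.

For fixed $j$, consider the sets $\{u\in jB\mid I_{F_i}(u)\le m/2\}$. They are convex, they decrease with $i$, and by Fatou's lemma they are closed in measure. By monotone convergence their intersection is empty. Lemma 3 shows that one of them is empty. Apply Theorem 1 to the corresponding $F_i$, on the convex set $jB$, with $\varphi\equiv m/2$. We obtain an affine integrand $a(t,x)=\langle x,h(t)\rangle+c(t)$ such that
$$a_t\le F_t\ \text{ a.e.},\qquad a(t,u(t))\text{ is summable and }I_a(u)\ge m/2\ \text{ for all }u\in jB. \tag{10}$$

Since $F_t$ is continuous at $0$ for almost every $t$, there is a weight $\varepsilon$ such that $F(t,x)\le F(t,0)+p(t)$ for $|x|\le\varepsilon(t)$. For instance, take $\varepsilon(t)=1/i$ for the least $i$ such that this inequality holds at the vertices of $[-1/i,1/i]^n$.

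Let $K_j$ be the set of pairs $(c,\varepsilon h)$ arising from solutions of (10). These sets are nonempty, convex and decreasing. Their elements satisfy
$$c\le F(\cdot,0),\qquad c+\varepsilon|h|\le F(\cdot,0)+p,\qquad \int_Tc\,dt\ge m/2 ,$$
so they lie in one ball of $L^1_{n+1}(T)$. By Lemma 3, their closures in measure have a common point $(c,\varepsilon h)$. Choose $(c_j,\varepsilon h_j)\in K_j$ converging to it almost everywhere. Passing to the limit, and using Fatou's lemma, we get
$$\langle x,h(t)\rangle+c(t)\le F(t,x)\ \text{ for a.e. }t\text{ and all }x,\qquad\int_Tc\,dt\ge m/2. \tag{11}$$

For $u\in B$, applying (10) to $\pm ju$ gives $|\langle u,h_j\rangle|\le I_F(0)/j$. Hence $\langle u,h_j\rangle\to0$ for every $u\in L$. Now take the weight
$$w=\big(1+\sup_j|h_j|^2\big)/p .$$
For $u\in L^2_n(w)$, the function $|u|\sup_j|h_j|$ is summable, by the Schwarz inequality. So $h$ defines a continuous functional on $L^2_n(w)$, and by dominated convergence it annihilates $L\cap L^2_n(w)$. By (c), $h=0$. Then (11) gives $c(t)\le\inf_xF(t,x)=0$ together with $\int c\,dt>0$, a contradiction. ∎

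COROLLARY. *Let $L$ and $L^*\subset L'$ both satisfy the hypothesis of Theorem 5 and condition* (c). *Let $f$ be a normal convex integrand. Suppose that $f(t,u(t))$ and $f^*(t,u^*(t))$ are summable for some $u\in L$ and $u^*\in L^*$ whose values lie almost everywhere in the interiors of $\operatorname{dom}f_t$ and $\operatorname{dom}f_t^*$ respectively. Then $I_f$ on $L$ and $I_{f^*}$ on $L^*$ are proper, and each is the conjugate of the other.*

*Proof.* Properness follows from Fenchel's inequality. Apply (d) to $f$ and to $f^*$. ∎

Two examples mark the limits of Theorem 5.

EXAMPLE 1. *There is a Hilbert space satisfying* (a)–(d) *on which* (1) *fails for a normal convex integrand with $I_f$ proper.*

Let $n=1$, and let $T$ be $[0,1]$ together with one extra point $*$ of mass $1$. Write functions on $T$ as pairs $(\alpha,v)$, where $\alpha$ is the value at $*$. Let $r_j$ be the Rademacher functions, put $\hat v(j)=\int_0^1vr_j\,dt$, and let
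$$L=\Big\{(\alpha,v)\ \Big|\ \alpha^2+\int_0^1v^2\,dt+\sum_{j\ge1}|j\hat v(j)-\alpha|^2<\infty\Big\}.$$
This is a Hilbert space continuously embedded in $L^1(T)$.

To verify (c), it is enough to approximate $(\alpha,v)$ when $v\in L^2(E)$, where $E\subset[0,1]$ has measure $|E|>0$ and $w$ is bounded on $E$. We use a classical argument from [20, Chapter V]. The products $r_ir_j$, $i<j$, are orthonormal, so the numbers $\int_Er_ir_j\,dt$, $i<j$, are square summable. For large $J$, the Gram matrix of $(\chi_Er_j)_{j\ge J}$ is therefore bounded, and is at least $|E|/2$ times the identity. Hence there is $z_J\in L^2(E)$ with
$$\hat z_J(j)=\alpha/j-\hat v(j)\quad(j\ge J),\qquad \int_Ez_J^2\,dt\le\frac2{|E|}\sum_{j\ge J}|\alpha/j-\hat v(j)|^2 .$$
The pairs $(\alpha,v+z_J)$ belong to $L$ and tend to $(\alpha,v)$ in $L^2(w)$. Thus (c) holds.

Now let $f(*,x)=(x-1)^2$, and for $t\in[0,1]$ let $f_t$ be $0$ at the origin and $+\infty$ elsewhere. Since $(\alpha,0)\in L$ only for $\alpha=0$, we have $(I_f)^*(0)=-1$, while $I_{f^*}(0)=0$.

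EXAMPLE 2. *For a general vector space,* (c) *does not imply* (a).

Let $n=1$ and $T=[0,1]$. For every weight $w$, the space $L^2(w)$ contains continuum many functions that are linearly independent modulo $L^3$. For instance, take a set $E$ of positive measure on which $w$ is bounded, and use $\chi_E(t)\,|E\cap[0,t]|^{-\theta}$ for $\frac13<\theta<\frac12$.

Well-order the triples $(w,v,i)$, with $w$ a weight, $v\in L^2(w)$ and $i$ a positive integer, so that each has fewer than continuum many predecessors. For each triple in turn, choose a function within distance $1/i$ of $v$ in $L^2(w)$ that is not in the span of $L^3$ and the earlier choices. This is possible because that span does not contain $L^2(w)$, and so contains no ball of it.

The span $L$ of the chosen functions satisfies (c), and $L\cap L^3=\{0\}$. For $f(t,x)=|x-1|^3$ we have $(I_f)^*(0)=-1$ and $I_{f^*}(0)=0$.
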